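# Hybrid Local SGD without Bounded Dissimilarity: Exact Nonconvex Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid local SGD (HL-SGD) lowers the communication cost of federated learning by combining gossip inside clusters of devices with occasional aggregation at a server. Its nonconvex guarantees require global bounds on the gradient noise and on the dissimilarity of the local gradients. We show that the unmodified algorithm converges without these bounds, and we determine what removing them costs. With bounded noise and no dissimilarity assumption, the worst-case squared gradient norm after $R$ rounds decays as $R^{-1/2}$ under full participation. Under device sampling with imperfect gossip, it decays as $R^{-1/3}$. Both exponents are exact for constant learning rates. They follow from one theorem, which also allows unbounded noise and sharpens the known rates under the original assumptions. A lower bound matches every term of this theorem.

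## 1 Introduction

In federated learning (FL), many devices train one model through a central server, and the links to that server are slow. Local SGD uses these links only once every $\tau$ iterations (McMahan et al., 2017). Guo et al. (2022) introduced HL-SGD, which also exploits fast device-to-device (D2D) links: devices gossip within clusters, and the server hears from a sample of each cluster. Their two main theorems give $O(R^{-1/2})$ rates on nonconvex objectives, for full and for partial participation.

These theorems assume that the noise and the differences between local gradients are controlled at every point of the parameter space. This already fails for least squares when two devices in a cluster have different Hessians. On convex problems one can fall back on the distance to a minimizer. A nonconvex problem has no such anchor, and the iterates may travel into regions where the devices disagree strongly.

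We show that the descent of the objective limits this travel. To reach gradient norm $\varepsilon$ from an initial gap $\Delta$, what matters is the noise and the dissimilarity at distance $\Delta/\varepsilon$ from the initial model.

Our contributions are as follows:

- We prove a rate for HL-SGD in which noise and dissimilarity may grow with the distance from the initial model. For smooth losses, they need only be measured at that model.
- We prove a matching lower bound, with instances of dimension at most two. It shows that the $R^{-1/2}$ exponent survives the removal of the dissimilarity assumptions under full participation, and does not survive under sampling.
- Under the original assumptions, we remove the connectivity condition of Guo et al., reduce their sampling term by a factor of at least $\sqrt{K\tau}$ for $K$ clusters, and find the exact dependence on large relative dissimilarity.

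## 2 Background and Related Work

The standard nonconvex analyses of local and gossip SGD assume bounded gradient dissimilarity (Karimireddy et al., 2020; Koloskova et al., 2020). Recent refinements keep this assumption. Rodio et al. (2025) treat semi-decentralized SGD with sampling from the whole network. Takezawa et al. (2026) show that the noise term of gossip SGD depends on the full spectrum of the mixing matrix, an observation we reuse.

Two lines of work weaken the assumption. The first bounds gradients by function values (Khaled & Richtárik, 2023). It covers nonconvex FedAvg (Huang et al., 2024; Wang et al., 2026), but needs every local objective to be bounded below, and its rates depend on these lower bounds. The second, due to Patel et al. (2026), controls dissimilarity along the trajectory by a self-bounding recursion. This is the closest idea to our upper bound, but it is developed for convex objectives.

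In serial optimization, variance that grows with the squared distance is known as the Blum–Gladyshev condition (see Alacaoglu et al., 2025). Fazla et al. (2026) obtain nonconvex complexity $\varepsilon^{-6}$ under it. We find the same exponent for HL-SGD with exact gradients, caused by device sampling alone.

Our lower bound uses three known mechanisms: the bias of SGD at a jump in curvature (Woodworth et al., 2020; Glasgow et al., 2022), the shifted fixed point of heterogeneous quadratics (Karimireddy et al., 2020), and the failure of large steps under strong growth (Qin et al., 2022). The new ingredient is a slope that carries the algorithm from a point where all devices agree to a region where they disagree strongly.

## 3 System Model

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, $e_j$ for unit vectors, and $J=\mathbf 1\mathbf 1^\top/n$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ hide universal constants only.

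There are $K$ clusters $\mathcal V_1,\dots,\mathcal V_K$ of $n$ devices each, and $N=Kn$. The goal is to minimize

$$f(x)=\frac1K\sum_{k=1}^K\bar f_k(x),\qquad \bar f_k(x)=\frac1n\sum_{i\in\mathcal V_k}f_i(x),\qquad x\in\mathbb R^d .$$

Let $f^\star=\inf f$ be finite, and let $\Delta>0$ satisfy $f(x^0)-f^\star\le\Delta$. The individual $f_i$ may be unbounded below. The intra- and inter-cluster dissimilarities at $x$ are defined by

$$H_L(x)^2=\frac1N\sum_k\sum_{i\in\mathcal V_k}\|\nabla f_i(x)-\nabla\bar f_k(x)\|^2,\qquad H_g(x)^2=\frac1K\sum_k\|\nabla\bar f_k(x)-\nabla f(x)\|^2 .$$

## 4 Hybrid Local SGD

**Algorithm 1** (Guo et al., 2022). In each round $r=0,\dots,R-1$:

1. Every device sets $x_i^{r,0}=x^r$.
2. For $s=0,\dots,\tau-1$, device $i\in\mathcal V_k$ computes
$$x_i^{r,s+1}=\sum_{j\in\mathcal V_k}(W_k)_{ij}\big(x_j^{r,s}-\eta\, g_j(x_j^{r,s})\big),$$
where $g_j$ is a stochastic gradient of $f_j$.
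3. The server samples $m$ devices from each cluster and sets $x^{r+1}$ to the average of their models $x_i^{r,\tau}$.

**Special cases.** Full participation means $m=n$. Taking also $W_k=I$ gives local SGD.

As in Guo et al., we set $\bar x^{r,s}=\frac1N\sum_i x_i^{r,s}$ and measure

$$\mathrm{Err}=\min_{0\le r<R,\ 0\le s<\tau}\mathbb E\|\nabla f(\bar x^{r,s})\|^2 .$$

## 5 Convergence Analysis of HL-SGD

Put $w(x)=1+(f(x)-f^\star)/\Delta$. The assumptions involve *levels* $\sigma,\epsilon_L,\epsilon_g\ge0$, *growth rates* $\delta_\sigma,\delta_L,\delta_g\in[0,2L]$, and a constant $\alpha\ge1$.

**Assumption 1** (Smoothness). Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2** (Noise). Given the past, the stochastic gradients are unbiased and independent across devices, and
$$\mathbb E\|g_i(x)-\nabla f_i(x)\|^2\le\sigma^2w(x)+\delta_\sigma^2\|x-x^0\|^2 .$$

**Assumption 3** (Mixing). Every $W_k$ is doubly stochastic, with $\|W_k-J\|_2\le\rho\le1$.

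**Assumption 4** (Intra-cluster growth). $H_L(x)^2\le\epsilon_L^2w(x)+\delta_L^2\|x-x^0\|^2$.

**Assumption 5** (Inter-cluster growth). $H_g(x)^2\le(\alpha^2-1)\|\nabla f(x)\|^2+\epsilon_g^2w(x)+\delta_g^2\|x-x^0\|^2$.

**Assumption 6** (Sampling). Each sample is a uniformly random $m$-subset of its cluster, independent of all other randomness.

The assumptions of Guo et al. imply ours with all growth rates zero and $w$ replaced by $1$.

At the other extreme, **Assumptions 4 and 5 always hold**. The functions $H_L$ and $H_g$ are normalized norms of orthogonal projections of the stacked gradients, so they are $L$-Lipschitz. We may therefore take

$$\alpha=1,\qquad \epsilon_L=\sqrt2H_L(x^0),\qquad \epsilon_g=\sqrt2H_g(x^0),\qquad \delta_L=\delta_g=\sqrt2L. \tag{1}$$

If the sample losses are $L$-smooth, the same argument gives the variance bound in Assumption 2, with $\delta_\sigma=\sqrt2L$ and $\sigma^2$ twice the largest variance at $x^0$.

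### 5.1 Main Results

Let $G_p=\frac{n-m}{m(n-1)}$, with $G_p=0$ if $m=n$. Define

$$\kappa_L=\frac1\tau\sum_{t=1}^\tau\rho^t,\qquad \kappa_\sigma^2=\frac1{\tau^2}\sum_{t=1}^\tau\max_{k,j}\|(W_k^t-J)e_j\|^2 .$$

For a triple $a=(a_\sigma,a_L,a_g)$, the variance and the drift of one round are measured by

$$V(a)=\frac{a_\sigma^2}{N\tau}+\frac{G_p}K\big(\kappa_\sigma^2a_\sigma^2+\kappa_L^2a_L^2\big),\qquad B(a)^2=\frac{a_\sigma^2}{n\tau}+\kappa_\sigma^2a_\sigma^2+\kappa_L^2a_L^2+a_g^2 .$$

Let $V_0,B_0$ be their values at $(\sigma,\epsilon_L,\epsilon_g)$, and $V_1,B_1$ their values at $(\delta_\sigma,\delta_L,\delta_g)$. The rate is

$$\Psi=\sqrt{\frac{L\Delta V_0}R}+\Big(\frac{L\Delta B_0}R\Big)^{2/3}+\Delta\Big(\frac{LV_1}R\Big)^{1/3}+\Delta\sqrt{\frac{LB_1}R}+L\Delta\min\Big\{\frac\alpha R,\frac{\alpha^{1/3}}{R^{2/3}}\Big\}. \tag{2}$$

**Theorem 1** (Upper bound). *There is a universal constant $c>0$ such that, under Assumptions 1–6, Algorithm 1 with $\eta=c\Delta/(\tau R\Psi)$ satisfies*
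$$\mathrm{Err}\lesssim\min\{L\Delta,\Psi\}.$$

Call the network *regular* if:

- all clusters use the same symmetric matrix $W_1$;
- for each $t$, all columns of $W_1^t$ have the same norm;
- when $\rho>0$, some $h\perp\mathbf 1$ satisfies $W_1h=\rho h$, $\|h\|_\infty\le1$ and $\|h\|^2\ge n/2$.

Lazy rings, tori and hypercubes are regular, with $h$ the real part of a character. For $n\ge2$, so is $\rho I+(1-\rho)J$, which maximizes $\kappa_\sigma$ under Assumption 3.

**Theorem 2** (Lower bound). *Let $K,\tau\ge2$, let the network be regular, and fix all the other parameters. For every $\eta\in(0,108/(L\tau)]$ there is an instance of dimension at most two that satisfies Assumptions 1–6, even with $w$ replaced by $1$, and has*
$$\mathrm{Err}\gtrsim\min\{L\Delta,\Psi\}.$$
*If $\delta_g\ge L$ or $\alpha\ge3$, this holds for every $\eta>0$.*

**Corollary 1** (No dissimilarity assumption). *Consider all instances with $L$-smooth $f_i$, independent unbiased gradients of variance at most $\sigma^2$, $H_L(x^0)\le\epsilon_L$ and $H_g(x^0)\le\epsilon_g$. For $K,\tau\ge2$ and a regular network,*

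$$\inf_{\eta>0}\ \sup_{\text{instances}}\mathrm{Err}\asymp\min\Big\{L\Delta,\ \sqrt{\frac{L\Delta V_0}R}+\Big(\frac{L\Delta B_0}R\Big)^{2/3}+\frac{L\Delta}{\sqrt R}+L\Delta\Big(\frac{G_p\kappa_L^2}{KR}\Big)^{1/3}\Big\}.$$

*The upper bound holds for all $K$, $\tau$ and all networks satisfying Assumption 3.*

Table 1: The cost of dropping global bounds. A dropped bound is replaced by the value at $x^0$.

| Global bounds kept | Additional terms, divided by $L\Delta$ |
|---|---|
| Noise and inter-cluster dissimilarity | $(\kappa_L/R)^{1/2}+\big(G_p\kappa_L^2/(KR)\big)^{1/3}$ |
| Noise only | $R^{-1/2}+\big(G_p\kappa_L^2/(KR)\big)^{1/3}$ |
| None (smooth sample losses) | $R^{-1/2}+(N\tau R)^{-1/3}+\big(G_p(\kappa_L^2+\kappa_\sigma^2)/(KR)\big)^{1/3}$ |

The first row vanishes as $\rho\to0$, so better D2D links can replace the intra-cluster assumption. They cannot replace the inter-cluster assumption, since the term $R^{-1/2}$ is independent of $\rho$, $N$ and $\tau$.

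**Round complexity.** Solving (2) for $R$, the number of rounds at which $\Psi$ reaches $\varepsilon^2$ has order

$$\frac{L\Delta}{\varepsilon^2}\Big(\frac{V_0+D^2V_1}{\varepsilon^2}+\frac{B_0+DB_1}\varepsilon+\min\Big\{\alpha,\frac{\sqrt{\alpha L\Delta}}\varepsilon\Big\}\Big),\qquad D=\frac\Delta\varepsilon .$$

Thus noise and dissimilarity are effectively evaluated at distance $\Delta/\varepsilon$.

**Comparison to Guo et al. (2022).** Under their assumptions, $V_1=B_1=0$. With $D_{\tau,\rho}=\min\{\tau,1/(1-\rho)\}$, we have $\tau\kappa_L\le\rho D_{\tau,\rho}$ and $\tau^2\kappa_\sigma^2\le\rho^2D_{\tau,\rho}$. Theorem 1 therefore improves their bounds in three ways.

- The D2D part of their drift coefficient, $\tau\rho^2(D_{\tau,\rho}\epsilon_L^2+\sigma^2)$, shrinks by a factor of at least $\tau/D_{\tau,\rho}$, in line with the gossip analyses cited above.
- Their sampling coefficient $\mathcal E^2$ is replaced by at most $\frac{NG_p}{K\tau}\rho^2D_{\tau,\rho}(D_{\tau,\rho}\epsilon_L^2+\sigma^2)\le\mathcal E^2/(K\tau)$. This does not involve $\epsilon_g$, and their condition $\rho\le1-1/\tau$ is not needed.
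- The term $\alpha/R$ that results from their learning rate becomes $\alpha^{1/3}/R^{2/3}$ when $R\le\alpha^2$.

**Comparison to function-value bounds.** Suppose $\Delta^\star=f^\star-\frac1N\sum_i\inf f_i$ is finite. Then $H_L^2+H_g^2\le2L(f-f^\star+\Delta^\star)$. So Theorem 1 applies with $\delta_L=\delta_g=0$ and $\epsilon_L^2=\epsilon_g^2=2L\max\{\Delta,\Delta^\star\}$, which covers this way of measuring heterogeneity. Corollary 1 holds however large $\Delta^\star$ is.

## 6 Conclusion

HL-SGD converges on smooth nonconvex problems without global bounds on dissimilarity or noise, and (2) gives its worst-case rate in the range covered by Theorem 2. The lower bound is specific to Algorithm 1 with a constant learning rate on a regular network, and its instances depend on $\eta$ and $R$. It makes no claim about learning-rate schedules or drift-corrected methods.

## References

- A. Alacaoglu, Y. Malitsky, S. Wright. Towards weaker variance assumptions for stochastic optimization. Preprint, 2025.
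- A. Fazla, E. Kaya, A. Upadhyay, A. Hashemi. Lower bounds and proximally anchored SGD for non-convex minimization under unbounded variance. Preprint, 2026.
- M. Glasgow, H. Yuan, T. Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. AISTATS, 2022.
- Y. Guo, Y. Sun, R. Hu, Y. Gong. Hybrid local SGD for federated learning with heterogeneous communications. ICLR, 2022.
- K. Huang, X. Li, S. Pu. Distributed stochastic optimization under a general variance condition. IEEE Trans. Automatic Control, 2024.
- S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. ICML, 2020.
- A. Khaled, P. Richtárik. Better theory for SGD in the nonconvex world. TMLR, 2023.
- A. Koloskova et al. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.
- B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.
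- K. K. Patel et al. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
- T. Qin, S. R. Etesami, C. Uribe. Faster convergence of local SGD for over-parameterized models. arXiv:2201.12719, 2022.
- A. Rodio, G. Neglia, Z. Chen, E. Larsson. A unified convergence analysis for semi-decentralized learning: Sampled-to-sampled vs. sampled-to-all communication. arXiv:2511.11560, 2025.
- Y. Takezawa, A. Koloskova, S. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.
- Z. Wang, K. Huang, K. H. Johansson, S. Pu. On federated averaging with partial participation under the ABC variance condition. arXiv:2611.14239, 2026.
- B. Woodworth et al. Is local SGD better than minibatch SGD? ICML, 2020.

## A Preliminaries

**Normalization.** Replace $f_i(x)$ by $f_i(x^0+\sqrt{\Delta/L}\,x)/\Delta$ and $\eta$ by $\eta L$. This divides the levels by $\sqrt{L\Delta}$, the growth rates by $L$, and both $\mathrm{Err}$ and $\Psi$ by $L\Delta$. From now on,

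$$L=\Delta=1,\qquad x^0=0,\qquad u:=\eta\tau .$$

**Matrix form.** Within a round, stack the models, the exact local gradients and the gradient noise as the rows of $X^s$, $\nabla F(X^s)$ and $\Xi^s$. Let $W=\mathrm{diag}(W_k)$, $\Pi_c=\mathrm{diag}(J,\dots,J)$ and $\Pi=\mathbf 1\mathbf 1^\top/N$. Then

$$X^s=\mathbf 1(x^r)^\top-\eta\sum_{t<s}W^{s-t}\big(\nabla F(X^t)+\Xi^t\big). \tag{3}$$

We use the norm $[\![X]\!]=(\mathbb E\|X\|^2/N)^{1/2}$ and write

$$\Omega_s=[\![(I-\Pi)X^s]\!],\qquad \mathsf g_s=\mathbb E\|\nabla f(\bar x^{r,s})\|^2 .$$

**Global average dynamics.** Let $\bar\xi^{r,s}$ be the mean of the rows of $\Xi^s$. Then

$$\bar x^{r,s+1}=\bar x^{r,s}-\eta\nabla f(\bar x^{r,s})-\eta\,\mathrm{bias}^{r,s}-\eta\bar\xi^{r,s},\qquad x^{r+1}=\bar x^{r,\tau}+\mathrm{jump}^r, \tag{4}$$

where

$$\mathbb E\|\mathrm{bias}^{r,s}\|^2\le\Omega_s^2,\qquad \mathbb E\|\bar\xi^{r,s}\|^2=\frac{[\![\Xi^s]\!]^2}N,\qquad \mathbb E\|\mathrm{jump}^r\|^2=\frac{G_p}K[\![(I-\Pi_c)X^\tau]\!]^2. \tag{5}$$

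These follow from smoothness, independence, and the variance formula for sampling without replacement, respectively. The terms $-\eta\bar\xi^{r,s}$ and $\mathrm{jump}^r$ are martingale differences. We call them *fluctuations*.

## B Convergence Analysis

This section states the intermediate results and deduces the theorems. The propositions are proved in Section C and the lemmas in Section D.

### B.1 Objective Descent

A *time* is a pair $(r,s)$ with $r<R$ and $s<\tau$, or the final pair $(R,0)$. At a given time, let $\Gamma$ and $\mathcal D$ be the sums of $\eta\mathsf g$ and $\eta\Omega^2$ over all earlier times. Let $\mathcal M$ be the total variance of the fluctuations so far.

**Lemma 1.** *If $\eta\le1$, then at every time*

$$\mathbb Ef(\bar x)-f^\star+\frac\Gamma2\le1+\frac{\mathcal D+\mathcal M}2,\qquad (\mathbb E\|\bar x\|^2)^{1/2}\le\sqrt{uR\Gamma}+\sqrt{uR\mathcal D}+\sqrt{\mathcal M}.$$

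### B.2 Bounding the Consensus Error and the Dissimilarity

**Lemma 2.** *Fix a round, $s\le\tau$, a triple $a$ and $\beta\ge0$. Suppose that for all $t<s$,*

$$[\![\Xi^t]\!]\le a_\sigma,\qquad \mathbb EH_L(\bar x^{r,t})^2\le a_L^2,\qquad \mathbb EH_g(\bar x^{r,t})^2\le a_g^2+\beta^2\mathsf g_t .$$

*Put $\hat B^2=B(a)^2+\frac{\beta^2}\tau\sum_{t<s}\mathsf g_t$. Then $\Omega_t^2\le3e^{2u}u^2\hat B^2$ for $t\le s$. The fluctuations of these $s$ steps, including the jump if $s=\tau$, have total variance at most $3u^2V(a)+9e^{2u}u^4\hat B^2$.*

**Lemma 3.** *Assumptions 1 and 5 imply $H_g(x)^2\le(16\epsilon_g^2+24\alpha)\,w(x)+16\delta_g^2\|x\|^2$.*

### B.3 Proof of Theorem 1

Let $\Psi'$ be (2) with the minimum replaced by $\alpha/R$.

**Proposition 1.** *Let Assumptions 1–6 hold, with growth rates of any size. If $1\le uR\le1/(25\Psi')$, then*
$$\frac1{\tau R}\sum_{r,s}\mathbb E\|\nabla f(\bar x^{r,s})\|^2\le\frac3{uR}.$$

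If the minimum in (2) equals $\alpha/R$, then $\Psi'=\Psi$. Otherwise, use Lemma 3 to replace $(\alpha,\epsilon_g^2,\delta_g)$ by $(1,16\epsilon_g^2+24\alpha,4\delta_g)$. In both cases the assumptions hold with parameters for which $\Psi'\le C\Psi$, with $C$ universal.

Take $c=1/(25C)$, so that $uR=c/\Psi\le1/(25\Psi')$. If $\Psi\le c$, Proposition 1 gives $\mathrm{Err}\le3\Psi/c$. If $\Psi>c$, the claim follows from $\mathrm{Err}\le\|\nabla f(x^0)\|^2\le2$. ∎

### B.4 Proof of Theorem 2 and Corollary 1

Let $E(\eta)$ be the supremum of $\mathrm{Err}$ over the instances allowed in Theorem 2. Set $\ell=1/432$.

**Proposition 2.** *We always have $E(\eta)\ge1/(1+uR)$. If $u\ge108$ and either $\delta_g\ge1$ or $\alpha\ge3$, then $E(\eta)\gtrsim1$.*

**Proposition 3.** *If $u\le108$, then $E(\eta)\gtrsim\min\{1,\ uV_0+u^2B_0^2+\sqrt{uV_1}+uB_1\}$.*

**Proposition 4.** *If $u\le108$ and $\alpha u\ge32/\ell$, then $E(\eta)\gtrsim\min\{1,\alpha u^2\}$.*

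Proposition 2 settles the case $u>108$, so let $u\le108$. The weighted AM–GM inequality gives

$$\frac1{uR}+uV_0\ge\sqrt{\frac{V_0}R},\qquad \frac1{uR}+u^2B_0^2\ge\Big(\frac{B_0}R\Big)^{2/3},$$

$$\frac1{uR}+\sqrt{uV_1}\ge\Big(\frac{V_1}R\Big)^{1/3},\qquad \frac1{uR}+uB_1\ge\sqrt{\frac{B_1}R}.$$

With Propositions 2 and 3, these account for the first four terms of (2). For the last term, if $\alpha u<32/\ell$ then $1/(uR)\gtrsim\alpha/R$. Otherwise Proposition 4 applies, and $1/(uR)+\alpha u^2\ge\alpha^{1/3}R^{-2/3}$. This proves Theorem 2.

The upper bound in Corollary 1 is Theorem 1 with the choice (1), the dissimilarities at $x^0$ being replaced by their given bounds. The lower bound is Theorem 2 with $\alpha=1$, $\delta_\sigma=0$ and $\delta_L=\delta_g=L$, whose instances lie in the stated class. ∎

## C Proof of Main Propositions

### C.1 Proof of Proposition 1

We show by induction on time that

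$$\mathbb Ef(\bar x)-f^\star\le2,\qquad \Omega\le1,\qquad \frac1N\sum_i\mathbb E\|x_i\|^2\le15uR. \tag{6}$$

Suppose (6) holds at all earlier times. At those times $\mathbb Ew(\bar x)\le3$ and $\mathbb E\|\bar x\|^2\le15uR$. Smoothness also gives

$$\mathsf g\le4,\qquad \frac1N\sum_i\mathbb Ew(x_i)\le\mathbb Ew(\bar x)+\frac{\Omega^2}2\le4 .$$

Hence Lemma 2 applies to every completed round and to the current one, with $\beta=\alpha$ and a triple $a$ for which

$$V(a)=4V_0+15uRV_1,\qquad B(a)^2=4B_0^2+15uRB_1^2 .$$

By hypothesis, each of
$$u(RV_0)^{1/2},\quad u(RB_0^2)^{1/3},\quad u(R^2V_1)^{1/3},\quad u(RB_1)^{1/2},\quad u\alpha$$
is at most $1/25$. Therefore $Ru^2V(a)\le0.01$ and $Ru^3B(a)^2\le0.01$. Since $u\le1/25$, we also have $3e^{2u}\le4$ and $9ue^{2u}\le1$. Summing Lemma 2 over the rounds gives

$$\mathcal D+\mathcal M\le3Ru^2V(a)+5Ru^3B(a)^2+5u^2\alpha^2\Gamma\le0.08+0.01\,\Gamma .$$

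The first part of Lemma 1 now yields $\mathbb Ef(\bar x)-f^\star\le2$ and $\Gamma\le3$ at the current time, so $\mathcal D+\mathcal M\le1$. By Lemma 2 and $uR\ge1$,

$$\Omega^2\le4u^2B(a)^2+16u^2\alpha^2\le1 .$$

The second part of Lemma 1 gives $\mathbb E\|\bar x\|^2\le(\sqrt3+2)^2uR\le14uR$. Adding $\Omega^2\le uR$ completes the induction.

At time $(R,0)$, the bound $\Gamma\le3$ is the claim. ∎

### C.2 Proof of Proposition 2

Here and below, $\varsigma_k$ equals $+1$ on $\lfloor K/2\rfloor$ clusters, $-1$ on as many, and $0$ on a leftover cluster. Each sign occupies a fraction $p\in[1/3,1/2]$ of the clusters. Gradients are exact unless stated otherwise. A nonzero starting point can be translated to the origin.

For the first claim, let all $f_i=f$, where $f'(x)=\max\{-G,\min\{x,G\}\}$ and $G^2=1/(1+uR)$. Start at $G(1+uR)$. The initial gap is at most $1$, and the gradient equals $G$ for all $\tau R$ steps.

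For the second claim, if $\eta\ge2$, take $f_i(x)=x^2/2$ and start at $1$. Then $|x|$ never decreases. Now let $\eta\le2$.

*Case $\alpha\ge3$.* Take $f(y)=y^2/12$ and $f_i=f+\varsigma_ky^2/6$ for $i\in\mathcal V_k$, starting at $1$. Then $H_g\le2|f'|$. All iterates stay nonnegative, and the clusters with $\varsigma_k=-1$ give
$$\bar y^{r,s}\ge\tfrac13(1+\eta s/6)\,y^r .$$
Hence $y^r\ge1$ and $\bar y^{r,s}\ge1/3$ throughout.

*Case $\delta_g\ge1$.* Take $f(y,z)=(y-1)^2/12+(z-1)^2/144$ and $f_i=f+\varsigma_ky^2/6$, starting at the origin. Then $H_g\le|y|/3$. The $y$-coordinates stay nonnegative, and the same clusters give
$$\bar y^{r,s}\ge y^r/3+\eta s/18 .$$
Thus $y^r\ge6$ for $r\ge1$, and $\bar y^{r,s}\ge2$ unless $r=0$ and $\eta s<36$. In that remaining case, $1-\bar z^{0,s}=(1-\eta/72)^s\ge1/2$. So the gradient norm is always at least $1/144$. ∎

### C.3 Proof of Proposition 3

Write $\gamma=\eta\ell$ and $T=u\ell\le1/4$. We use two small universal constants, first $\theta$ and then $G_0$. Constants denoted by $C$ depend on neither. Set

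$$G^2=\min\big\{G_0^2,\ \max\{uV_0,\,u^2B_0^2,\,\sqrt{uV_1},\,uB_1\}\big\},\qquad D=\frac1{16G}.$$

We may assume $G>0$. It suffices to construct an instance with $\mathrm{Err}\gtrsim\theta^2G^2$.

**The instance.** Both $V(a)$ and $B(a)^2$ are sums over three sources. The table lists the coefficients $v$ and $b^2$ of each source, together with multipliers $c_i\in[-1,1]$.

| Source | $v$ | $b^2$ | $c_i$ |
|---|---|---|---|
| Noise | $\frac1{N\tau}+\frac{G_p}K\kappa_\sigma^2$ | $\frac1{n\tau}+\kappa_\sigma^2$ | a fresh independent random sign at each step |
| Intra-cluster | $\frac{G_p}K\kappa_L^2$ | $\kappa_L^2$ | $h_i$ |
| Inter-cluster | $0$ | $1$ | $\varsigma_k$ for $i\in\mathcal V_k$ |

By the choice of $G$, some source, with level $\epsilon$ and growth rate $\delta$, satisfies

$$(uv+u^2b^2)\max\{\epsilon,\delta/G\}^2\ge G^2/3 .$$

Fix this source, and define $A>0$ by

$$(uv+u^2b^2)A^2=\theta^2G^2. \tag{7}$$

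Write $x=(y,z)\in\mathbb R^2$. If $\epsilon\ge\delta/G$, then $A\le\epsilon$, and we put $\Theta(x)=Az$. Otherwise $A/D\le28\theta\delta$, and we put $\Theta(x)=Az\,\vartheta(x/D)$. Here $\vartheta$ is a fixed smooth function that vanishes near the origin and equals $1$ outside the open unit disc. In this second case, scaling gives

$$\|\nabla^2\Theta\|_2\le\frac{CA}D,\qquad \|\nabla\Theta(x)\|\le CA\min\Big\{1,\frac{\|x\|}D\Big\},\qquad |\partial_y\Theta(x)|\le\frac{CA}D|z|\,\mathbb I\{\|x\|<D\}. \tag{8}$$

For small $\theta$, this makes $\Theta$ $\frac12$-smooth, with $\|\nabla\Theta(x)\|\le\delta\|x\|$.

Let $f(x)=\phi(y)+q(z)$, where

$$\phi'(y)=-\min\Big\{G,\Big(G-\frac{y-8D}2\Big)_+\Big\},\qquad q'(z)=\begin{cases}\ell z&\text{if }uv\ge u^2b^2,\\ 2\ell z-\ell|z|&\text{otherwise.}\end{cases}$$

Device $i$ uses the gradient of $f+c_i\Theta$. The multipliers have mean zero, so the global objective is $f$. It is $\frac12$-smooth, and its gap at the origin is $8DG+G^2\le1$. The chosen source has size at most $\|\nabla\Theta(x)\|$, and the other two vanish. All assumptions therefore hold.

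**Step 1: the coordinate $z$ stays small.** Apply Lemma 2 with $\beta=0$ and amplitude $CA$ for the chosen source. By (7) and $u\le108$, we have $\Omega_s^2\le C\theta^2G^2$. Also, the fluctuations of one round have variance at most $Cu\theta^2G^2$.

Since $|z-\eta q'(z)|\le(1-\gamma)|z|$, equation (4) and convexity of the square give

$$\mathbb E(\bar z^{r,s+1})^2\le(1-\gamma)\,\mathbb E(\bar z^{r,s})^2+\frac{\gamma\,\Omega_s^2}{\ell^2}+\eta^2\mathbb E\|\bar\xi^{r,s}\|^2 .$$

Hence $\mathbb E(z^{r+1})^2\le(1-T/2)\,\mathbb E(z^r)^2+Cu\theta^2G^2$. As $z^0=0$, at all times

$$\frac1N\sum_i\mathbb Ez_i^2\le C\theta^2G^2. \tag{9}$$

**Step 2: the slope carries the iterates out of the disc.** Let $r_1=\lceil2D/(uG)\rceil$. For small $G_0$, we have $2D\le uGr_1\le3D$.

A gradient step changes $y_i$ by $-\eta\phi'(y_i)\in[0,\eta G]$ plus a perturbation $-\eta c_i\partial_y\Theta$. By (8), the perturbation vanishes when $y_i\ge D$. For small $\theta$, it is always at most $D$ in absolute value. By induction, $y_i\le2D+j\eta G$ after $j$ steps in total.

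So all $y_i\le8D$ during the first $2r_1$ rounds. In those rounds, $\|\nabla f(\bar x^{r,s})\|\ge G$ surely.

It remains to treat $r\ge2r_1$. Gossip does not increase the $\ell_1$ norm of a vector of perturbations, and all devices are sampled with equal probability. Thus (8) and (9) give

$$\mathbb E|y^{r_1}-uGr_1|\le ur_1\,C\theta^2G\le D/4$$

for small $\theta$. (The left side is zero when $\Theta=Az$.) By Markov's inequality and (9), with probability at least $1/2$,

$$y^{r_1}\ge D\quad\text{and}\quad z^{r_1}\ge-C\theta G .$$

Condition on any such $x^{r_1}$. All later iterates have $y\ge D$, where $\nabla\Theta=(0,A)$. The coordinate $z$ then runs HL-SGD with gradients $q'(z)+Ac_i$.

Since $|q'(z)|\ge\ell|z|$, it suffices to prove that, conditionally, $\mathbb E(\bar z^{r,s})^2\gtrsim\theta^2G^2$ for $r\ge2r_1$. We will use that $Tr_1\ge\ell/(8G_0^2)$ is as large a constant as we wish. Let $c^t$ be the vector of multipliers at step $t$ of a round.

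**Step 3a: the case $uv\ge u^2b^2$.** At the end of round $r$, the vector of local values of $z$ is

$$(1-\gamma)^\tau z^r\mathbf 1-\eta A\sum_{j=1}^\tau(1-\gamma)^{j-1}W^jc^{\tau-j}.$$

Hence $z^{r+1}=(1-\gamma)^\tau z^r+\zeta_r$, where $\zeta_r$ is centered and independent of $z^r$. We have $(1-\gamma)^{2\tau}\ge1-2T\ge1/2$. The last two identities in (5), regularity and (7) give

$$\mathbb E\zeta_r^2\ge\tfrac14u^2vA^2\ge\tfrac18u\theta^2G^2 .$$

For $r\ge2r_1$, it follows that

$$\mathbb E(z^r)^2\ge\tfrac18u\theta^2G^2\sum_{j<r_1}(1-2T)^j\gtrsim\theta^2G^2 .$$

Finally, $\mathbb E[\bar z^{r,s}\mid z^r]=(1-\gamma)^sz^r$, so $\mathbb E(\bar z^{r,s})^2\ge\frac12\mathbb E(z^r)^2$.

**Step 3b: the case $uv<u^2b^2$.** For a random vector $Z\in\mathbb R^N$, put $|Z|_1=\frac1N\sum_i\mathbb E|Z_i|$. Let $Z^s$ be the vector of local values of $z$ in round $r$, and let $Y^s=-\eta A\sum_{j=1}^sW^jc^{s-j}$. Then

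$$|Y^s|_1\ge\tfrac12\eta sbA. \tag{10}$$

We check this for each source.

- For the inter-cluster source, $|Y^s|_1=2p\,\eta sA$.
- For the intra-cluster source, $\|h\|_1\ge\|h\|^2\ge n/2$ and $\sum_{j=1}^s\rho^j\ge s\kappa_L$.
- For noise, the numbers $\|W^je_i\|^2$, $1\le j\le\tau$, are nonincreasing and sum to $\tau^2b^2$. So $\mathbb E(Y_i^s)^2\ge\eta^2A^2s\tau b^2$. A weighted sum $Y$ of independent signs has $\mathbb EY^4\le3(\mathbb EY^2)^2$, and Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2/3)^{1/2}$.

Given $z^r$, the entries of $Y^s$ average to zero in expectation. Hence $|z^r\mathbf 1+Y^s|_1\ge\mathbb E|z^r|$, and the triangle inequality gives $|z^r\mathbf 1+Y^s|_1\ge\frac12|Y^s|_1$. By (3) and $|q'(z)|\le3\ell|z|$,

$$\tfrac12|Y^s|_1\le|Z^s|_1+3\gamma\sum_{t<s}|Z^t|_1 .$$

Sum over $s<\tau$, and use (10), $\tau\ge2$ and $1+3T\le2$. This gives $\sum_{s<\tau}|Z^s|_1\ge\tau ubA/32$.

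The mean satisfies the exact recursion

$$\mathbb E\bar z^{r,s+1}=(1-2\gamma)\,\mathbb E\bar z^{r,s}+\gamma|Z^s|_1 . \tag{11}$$

Put $\lambda=(1-2\gamma)^\tau\in[1-2T,e^{-2T}]$. Since sampling is unbiased, $\mathbb Ez^{r+1}\ge\lambda\,\mathbb Ez^r+TubA/64$. Therefore

$$\mathbb Ez^r\ge-\lambda^{r-r_1}C\theta G+(1-\lambda^{r-r_1})\frac{ubA}{128}.$$

By (7), $ubA\ge\theta G/\sqrt2$. For small $G_0$ and $r\ge2r_1$, we obtain $\mathbb Ez^r\gtrsim\theta G$. Then (11) gives $\mathbb E\bar z^{r,s}\ge\frac12\mathbb Ez^r$, and Jensen's inequality finishes the proof. ∎

### C.4 Proof of Proposition 4

Keep $\gamma$, $T$ and $p$ as above. The hypotheses give $\alpha\ge128$, so $\beta:=\sqrt{\alpha^2-1}\ge\alpha/2$. Define

$$S_\pm=\sum_{j<\tau}(1\pm\gamma)^j,\qquad \mu=\frac{p(S_+-S_-)}{p(S_++S_-)+(1-2p)\tau}.$$

We have $S_+-S_-\in[T\tau/2,\,4T\tau/3]$, and the denominator lies in $[\tau,\,4\tau/3]$. Hence $T/8\le\mu\le T$ and $\beta\mu\ge2$.

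For $G>0$ and $A=G/\mu$, set

$$\psi(x)=\min\{(A+\ell x)_+,\,2A\},\qquad f'(x)=\max\Big\{\frac{\psi(x)}\beta,\ \min\{G,(17G+\ell x)_+\}\Big\},$$

and let $f_i'=f'+\varsigma_k\psi$ for $i\in\mathcal V_k$. These functions are $2\ell$-smooth, and $H_g\le\psi\le\beta f'$. The gap at the origin is

$$\int_{-\infty}^0f'\le\frac{G^2}\ell\Big(17+\frac1{2\beta\mu^2}\Big).$$

Choose $G$ to make the right side equal to $1$. Then $G^2\gtrsim\min\{1,\alpha u^2\}$.

On the interval $|x|\le2uA$, we have $\ell|x|\le\min\{A/2,16G\}$. There $\psi(x)=A+\ell x$ and $f'(x)=G$. Starting from $0$, every local iterate stays in this interval, because $\eta S_+(A+G)\le2uA$.

After $\tau$ steps, the clusters with $\varsigma_k=1,-1,0$ are at

$$-\eta(A+G)S_-,\qquad \eta(A-G)S_+,\qquad -\eta\tau G,$$

respectively. By the definition of $\mu$, the server average is $0$ for every sample. The round therefore repeats forever, and $\mathrm{Err}=G^2$. ∎

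## D Supporting Lemmas

### D.1 Proof of Lemma 1

Let $v=\nabla f(\bar x)+\mathrm{bias}$. For $\eta\le1$,

$$-\eta\langle\nabla f(\bar x),v\rangle+\frac{\eta^2}2\|v\|^2\le-\frac\eta2\|\nabla f(\bar x)\|^2+\frac\eta2\|\mathrm{bias}\|^2 .$$

By smoothness, each fluctuation adds at most half its variance to the expected objective. Summing along (4) gives the first claim.

For the second, unroll (4) and apply Minkowski's inequality. The gradient and bias sums have at most $\tau R$ terms each, so Cauchy–Schwarz bounds their root mean squares by $\sqrt{uR\Gamma}$ and $\sqrt{uR\mathcal D}$. The fluctuations are orthogonal and contribute $\sqrt{\mathcal M}$. ∎

### D.2 Proof of Lemma 2

For $j\ge1$, put $Q_j=W^j-\Pi_c$. Then $Q_j=Q_j(I-\Pi_c)$ and $\|Q_j\|_2\le\rho^j$. Moreover,

$$(I-\Pi_c)W^j=Q_j,\qquad (I-\Pi)W^j=Q_j+(\Pi_c-\Pi).$$

The last matrix has spectral norm at most $1$, and its two summands have orthogonal ranges.

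In (3), write $\nabla F(X^t)=\nabla F(\Pi X^t)+P^t$, where $[\![P^t]\!]\le\Omega_t$ by smoothness. Multiply by $I-\Pi$. At any step up to $s$, the terms not involving $P^t$ have the following bounds in $[\![\cdot]\!]$.

- The terms $\eta Q_j\nabla F(\Pi X^t)$ contribute at most $u\kappa_La_L$.
- The terms $\eta(\Pi_c-\Pi)\nabla F(\Pi X^t)$ contribute at most $u\big(a_g^2+\frac{\beta^2}\tau\sum_{t<s}\mathsf g_t\big)^{1/2}$, by Cauchy–Schwarz.
- The noise contributes at most $ua_\sigma\big(\kappa_\sigma^2+\frac1{n\tau}\big)^{1/2}$. Indeed, it is orthogonal across steps and devices, and $\|(I-\Pi)W^je_i\|^2\le\|Q_je_i\|^2+1/n$.

These three bounds sum to at most $\sqrt3\,u\hat B$. Hence, for $t\le s$,

$$\Omega_t\le\sqrt3\,u\hat B+\eta\sum_{t'<t}\Omega_{t'} .$$

By induction, $\Omega_t\le\sqrt3\,u\hat B(1+\eta)^t\le\sqrt3\,u\hat Be^u$.

If $s=\tau$, multiplying (3) by $I-\Pi_c$ gives in the same way

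$$[\![(I-\Pi_c)X^\tau]\!]\le u\Big(\kappa_La_L+\kappa_\sigma a_\sigma+\max_{t<\tau}\Omega_t\Big).$$

By (5), the gradient noise contributes variance at most $u^2a_\sigma^2/(N\tau)$. The jump contributes $G_p/K$ times the square of the left side above. Since $G_p/K\le1$, the total is at most $3u^2V(a)+9e^{2u}u^4\hat B^2$. ∎

### D.3 Proof of Lemma 3

Put $e(x)=(\epsilon_g^2w(x)+\delta_g^2\|x\|^2)^{1/2}$, so that $H_g\le\alpha\|\nabla f\|+e$. Fix $x$ and let $H=H_g(x)$. If $H\le4e(x)$, the claim holds.

Otherwise $\nabla f(x)\ne0$, and we follow the unit-speed flow $\dot y=-\nabla f(y)/\|\nabla f(y)\|$ from $x$. Along this flow $w$ decreases. Since $H_g$ is $1$-Lipschitz and $\delta_g\le2$, up to length $H/6$ we have

$$\alpha\|\nabla f(y)\|\ge H_g(y)-e(y)\ge\frac{5H}6-\frac H4-\frac H3=\frac H4 .$$

The gradient stays away from zero, so the flow exists for this whole length. It lowers $f$ by at least $H^2/(24\alpha)$. Therefore $H^2\le24\alpha(f(x)-f^\star)\le24\alpha\,w(x)$. ∎
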